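# A Short Proof that One-Way Puzzles Characterize the Hardness of Quantum Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One-way puzzles (OWPuzzs) are a quantum counterpart of one-way functions. Hiroka, Hsieh and Morimae (2025) showed that they exist if and only if proper quantum distribution learning is hard on average. Each direction of their proof imports a substantial theorem based on pseudoentropy. One uses security amplification for OWPuzzs, and the other uses the construction of non-uniform quantum pseudorandom generators.

We give a short proof of the full equivalence that needs only textbook facts about probability and entropy. One encoding, a random linear hash of a message together with many answer bits, provides both the puzzle and the hard learning problem. An algorithm that recovers the message yields an entropy estimator which, up to a small error, never underestimates and is tight on the honest distribution. Averaging single runs of this estimator then breaks the original assumption. The proof uses no pseudoentropy, no computational indistinguishability and no advice.

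## 1 Introduction

One-way functions (OWFs) lie at the base of classical cryptography. Almost every classical primitive implies them [IL89], and they suffice for pseudorandom generators [HILL99]. Quantum cryptography may survive without them [Kre21]. When computation is quantum and messages are classical, a candidate for their role is the one-way puzzle (OWPuzz) of Khurana and Tomer [KT24]. A quantum polynomial-time (QPT) sampler produces a classical puzzle with an answer, and no QPT adversary can find an answer that an unbounded verifier accepts.

Hiroka, Hsieh and Morimae [HHM25] characterized OWPuzzs through distribution learning [KMR+94]. Here a learner sees samples from a QPT-samplable distribution $\mathcal D(z)$ with a hidden parameter $z$. It must find a parameter $h$ for which $\mathcal D(h)$ is statistically close to $\mathcal D(z)$.

Most of the difficulty of this characterization lies in two imported theorems. From a hard learning problem, [HHM25] builds a weak OWPuzz and invokes the amplification theorem of Chung, Goldin and Gray [CGG24]. From a OWPuzz, it invokes the construction of non-uniform quantum pseudorandom generators (nuQPRGs) [KT24, CGG24], and then turns a learner into a distinguisher by testing all advice strings. Both imported theorems adapt the classical construction of pseudorandom generators from OWFs. Yet neither side of the characterization mentions pseudorandomness.

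> *Can the characterization be proved directly, without this machinery?*

### 1.1 Our Results

We give such a proof of the following theorem.

**Theorem 1.1 ([HHM25]).** *The existence of OWPuzzs is equivalent to the average-case hardness of proper quantum distribution learning.*

The theorem is proved at its original strength. Adversaries are uniform, and security holds for all sufficiently large security parameters. The learning problem need only be weakly hard, while the puzzle has negligible correctness and security errors. Our hard learning problem also has a uniformly random parameter, and it is hard already for statistical distance $1/2$.

**What is simpler.** One encoding and one security reduction replace both imported theorems. The reduction does not need to know the entropy of the puzzle, so it has no advice to guess or test. Its analysis is a single recurrence for an expected loss. The maximum-likelihood analysis of [HHM25] is replaced by a short bound on a posterior sample.

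### 1.2 Related Works

**Amplification of OWPuzzs.** [CGG24] showed that distributional OWPuzzs imply OWPuzzs against non-uniform adversaries, following the generator construction of Vadhan and Zheng [VZ12].

The closest work to ours is by Merkulov and Avidan [MA26, Section 6.2 and Appendix A], who prove this implication for uniform adversaries as well. They pass to a random bit of the answer and prove a quantum version of the Vadhan–Zheng pseudoentropy theorem. They then hash many copies to obtain a pseudorandom distribution, and encode a key with it coordinate by coordinate. A further argument merges the tests for different hash lengths into one test.

We share three ingredients with [MA26]: hashing many random answer bits, including all hash lengths in the puzzle, and repeatedly shrinking and correcting a log-odds score. Our contribution is the reduction through an entropy estimator (Claims 3.6 and 3.7). It removes the pseudoentropy theorem, the pseudorandomness step, the coordinatewise encoding and the merging of tests. It also removes the estimation of each correction from repeated runs of a quantum test.

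**Pseudoentropy and boosting.** Building a predictor iteratively from a test is the method of [VZ12]. The identity between log loss and entropy in (5) is the binary case of one used by Hu and Vadhan [HV25]. Our update has the form of a Frank–Wolfe step [FW56]. Incompressibility is related to pseudoentropy in [HMS22].

**Hashing.** Lemma 2.1 is a standard combination of Slepian–Wolf coding [SW73] and leftover hashing [HILL99], and we include its proof. Estimating probabilities from the hash length at which inversion starts to succeed is also a known idea [IL89, CGGH25].

**Hardness of learning.** Classical distribution learning is related to OWFs in [HN23], and learning mixed states is related to one-way state generators in [CL26]. We keep two ideas of [HHM25]. We use a learner's samples as a puzzle, and we put a short index into the hidden parameter and reveal it in each sample. The posterior estimate in Lemma 3.3 is a standard Bhattacharyya bound; see [BK02] for a quantum version.

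### 1.3 Technical Overview

Either side of Theorem 1.1 easily gives a sampler of pairs $(\mathsf{puzz},\mathsf{ans})$ for which it is hard to sample $\mathsf{ans}$ given $\mathsf{puzz}$ to within some inverse-polynomial error. We recover both sides from such a sampler.

**The encoding.** Let $B$ be the bit at a random position of the answer. Let $X$ consist of the puzzle, the position and the earlier bits, and call the joint distribution $P$. To encode a message $u$, draw $N$ pairs from $P$. Publish their first components, and publish an $m$-bit hash of their $N$ bits together with $u$.

The same encoding can be run with any distribution $Q$ of pairs. Write $H(Q)$ for the conditional entropy of the bit. The message is determined when $m/N$ is slightly above $H(Q)$, and statistically hidden when $m/N$ is slightly below it.

**From an attack to an entropy estimator.** Suppose an adversary recovers $u$ when the pairs come from $P$ and $m/N$ is slightly above $H(P)$. Given pairs from $Q$, we encode messages of our own, find the smallest $m$ at which the adversary recovers one, and output $m/N$. Let $F(Q)$ be the expected output. Statistical hiding gives $F(Q)\gtrsim H(Q)$, and the attack gives $F(P)\lesssim H(P)$. So, up to a small error,
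$$H(Q)-H(P)\le F(Q)-F(P)\qquad\text{for every }Q.$$

**From the estimator to a sampler.** To predict the bit at $x$, we compare the estimator on two lists that differ only in containing $(x,0)$ or $(x,1)$. We move the log-odds at $x$ slightly towards the scaled difference. If $Q$ is the distribution produced by the current predictor, this moves the expected log loss towards $H(Q)-(F(Q)-F(P))$. That is at most about $H(P)$, the optimal loss. Because the inequality holds for every $Q$, we never have to control the entropy of the predictor or check that a step made progress.

## 2 Preliminaries

### 2.1 Basic Notations

We write $[n]=\{1,\dots,n\}$, $\mathsf{SD}$ for statistical distance, and $\log$ for the base-2 logarithm. The input $1^n$ and the dependence of parameters on $n$ are usually omitted. Outputs of samplers are padded injectively to a length that depends only on $n$.

QPT algorithms are uniform. They use a fixed finite universal gate set that has algebraic entries and provides fair coins. An unbounded algorithm can therefore compute and compare their output probabilities.

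A *source* $Q$ is a distribution of pairs $(X,B)$, where $X$ is a string of fixed length and $B$ is a bit. We write $Q(b|x)$ for its conditional probabilities and $H(Q)=H(B|X)\in[0,1]$. For lists, $Q(\mathbf b|\mathbf x)=\prod_iQ(b_i|x_i)$. The binary entropy function is $h_2$.

From information theory [CT06] we use the chain rule, the fact that conditioning does not increase entropy, and Pinsker's inequality in the form $\mathsf{SD}(U,V)\le\sqrt{D_{\mathrm{KL}}(U\|V)/2}$.

### 2.2 Lemmas

For integers $n\ge2$ and $K\ge4$, set
$$N=nK^2,\qquad d=nK,\qquad k=\lfloor n/2\rfloor,\qquad \nu=3e^{-n/9}.$$
For a source $Q$, a *level* $m\in[2N]$ and a message $u\in\{0,1\}^k$, define the following encoding.

$\mathsf{Enc}^Q_m(u)$:

1. Draw $N$ independent pairs $(x_i,b_i)\leftarrow Q$, forming lists $\mathbf x$ and $\mathbf b$.
2. Draw a uniform matrix $M\in\mathbb F_2^{m\times(N+k)}$.
3. Output $(m,\mathbf x,M,y)$, where $y=M(\mathbf b\|u)$.

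The inefficient decoder $\mathsf{Dec}^Q$ considers all solutions of $M(\mathbf b'\|u')=y$. It takes the lexicographically first one that maximizes $Q(\mathbf b'|\mathbf x)$, and outputs $u'$. If there is no solution, it outputs $\bot$.

**Lemma 2.1.** *The following hold for every source $Q$ and every message $u$.*

1. *If $m\ge NH(Q)+3d$, then $\mathsf{Dec}^Q(\mathsf{Enc}_m^Q(u))=u$ with probability at least $1-\nu$.*
2. *If $m\le NH(Q)-2d$, then $\mathsf{Enc}_m^Q(u)$ is within statistical distance $\nu$ of a distribution that does not depend on $u$.*

*Proof.* Write $H=H(Q)$. Call $(\mathbf x,\mathbf b)$ *typical* if
$$2^{-NH-d}\le Q(\mathbf b|\mathbf x)\le2^{-NH+d}.$$
The variable $Z=-\ln Q(B|X)$ satisfies $Z\ge0$, $\mathbb EZ=H\ln2$ and $\mathbb Ee^Z\le2$. For $|\theta|\le1$, the power series gives $e^{\theta Z}\le1+\theta Z+\theta^2(e^Z-1)$. Hence $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2}$. Markov's inequality for $N$ independent copies, with $\theta=\pm(\ln2)/(2K)$, yields
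$$\Pr[(\mathbf x,\mathbf b)\text{ is not typical}]\le2e^{N\theta^2-|\theta|d\ln2}=2e^{-n(\ln2)^2/4}\le2e^{-n/9}.\tag{1}$$

For item 1, fix a typical $(\mathbf x,\mathbf b)$. At most $2^{NH+d+k}$ pairs $(\mathbf b',u')\ne(\mathbf b,u)$ satisfy $Q(\mathbf b'|\mathbf x)\ge Q(\mathbf b|\mathbf x)$. Each has the same hash as $(\mathbf b,u)$ with probability $2^{-m}$. Since $k\le d$, decoding fails with probability at most $2^{-d}$. Adding (1) gives at most $\nu$.

For item 2, write $y=M_1\mathbf b+M_2u$ and fix $\mathbf x$. Let $\mu(\mathbf b)$ equal $Q(\mathbf b|\mathbf x)$ if $(\mathbf x,\mathbf b)$ is typical, and $0$ otherwise. Let $\alpha=\sum_{\mathbf b}\mu(\mathbf b)$ and $\mu_M(v)=\sum_{\mathbf b:M_1\mathbf b=v}\mu(\mathbf b)$. Distinct strings collide with probability $2^{-m}$, so
$$\mathbb E_M\sum_v\big(\mu_M(v)-\alpha2^{-m}\big)^2=\mathbb E_M\sum_v\mu_M(v)^2-\alpha^22^{-m}\le\sum_{\mathbf b}\mu(\mathbf b)^2\le2^{-NH+d}.$$
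By Cauchy–Schwarz,
$$\mathbb E_M\sum_v|\mu_M(v)-\alpha2^{-m}|\le2^{(m-NH+d)/2}\le2^{-d/2}.$$
Restoring the missing mass $1-\alpha$ to both measures adds at most $1-\alpha$ to their statistical distance. Average over $\mathbf x$ and use (1). Then $(\mathbf x,M,M_1\mathbf b)$ is within $2^{-d/2}+2e^{-n/9}\le\nu$ of $(\mathbf x,M,U)$, where $U$ is uniform and independent. Adding $M_2u$ to the last component leaves the second distribution unchanged. ∎

### 2.3 Cryptographic Primitives

**Definition 2.2 (OWPuzzs [KT24]).** A OWPuzz consists of a QPT algorithm $\mathsf{Samp}(1^n)$, which outputs classical strings $(\mathsf{puzz},\mathsf{ans})$, and an unbounded algorithm $\mathsf{Vrfy}$. Over $(\mathsf{puzz},\mathsf{ans})\leftarrow\mathsf{Samp}(1^n)$, they satisfy:

- **Correctness:** $\mathsf{Vrfy}$ accepts $(\mathsf{puzz},\mathsf{ans})$ with probability at least $1-\mathsf{negl}(n)$.
- **Security:** For every QPT $\mathcal A$, $\mathsf{Vrfy}$ accepts $(\mathsf{puzz},\mathcal A(\mathsf{puzz}))$ with probability at most $\mathsf{negl}(n)$.

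**Definition 2.3 (Distributional OWPuzzs [CGG24]).** For a QPT sampler $\mathsf{Samp}$ as above, let
$$\Delta(\mathcal A)=\mathsf{SD}\big((\mathsf{puzz},\mathsf{ans}),(\mathsf{puzz},\mathcal A(\mathsf{puzz}))\big).$$
The sampler is a distributional OWPuzz if there is a polynomial $p$ such that every QPT $\mathcal A$ has $\Delta(\mathcal A)\ge1/p(n)$ for all sufficiently large $n$.

## 3 Average-Case Hardness of Proper Distribution Learning

### 3.1 Quantum Case

**Definition 3.1 (Average-Case Hardness of Proper Quantum Distribution Learning [HHM25]).** Let $\mathcal S(1^n)$ be a QPT algorithm that outputs $z\in\{0,1\}^n$, and let $\mathcal D(1^n,z)$ be a QPT algorithm with classical output. The pair $(\mathcal S,\mathcal D)$ is *hard to learn* if there are polynomials $\epsilon$ and $\delta$ such that, for every QPT $\mathcal A$, every polynomial $t$ and all sufficiently large $n$,
$$\Pr\Big[\mathsf{SD}(\mathcal D(z),\mathcal D(h))\le\tfrac1\epsilon\ :\ z\leftarrow\mathcal S,\ \mathbf x\leftarrow\mathcal D(z)^{\otimes t},\ h\leftarrow\mathcal A(\mathbf x)\Big]\le1-\tfrac1\delta.$$
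An output $h\notin\{0,1\}^n$ counts as a failure. Proper quantum distribution learning is *hard on average* if such a pair exists.

**Theorem 3.2.** *These three statements are equivalent.*

1. *OWPuzzs exist.*
2. *Proper quantum distribution learning is hard on average.*
3. *Distributional OWPuzzs exist.*

Theorem 3.2, and with it Theorem 1.1, is the combination of two lemmas.

**Lemma 3.3.** *Each of statements 1 and 2 implies statement 3.*

**Lemma 3.4.** *Statement 3 implies statements 1 and 2. In statement 2, one can take $\mathcal S$ uniform and $\epsilon=2$.*

***Proof of Lemma 3.3.*** For a OWPuzz, the test $\mathsf{Vrfy}$ shows that $\Delta(\mathcal A)\ge1-\mathsf{negl}(n)$ for every QPT $\mathcal A$. So its sampler is a distributional OWPuzz.

Now let $(\mathcal S,\mathcal D)$ be hard to learn with parameters $\epsilon$ and $\delta$, and set $t=2n\epsilon^2$. Let $\mathsf{Samp}$ draw $z\leftarrow\mathcal S$ and $\mathbf x\leftarrow\mathcal D(z)^{\otimes t}$, and output $(\mathsf{puzz},\mathsf{ans})=(\mathbf x,z)$. Write $\pi$ for this joint distribution and for its marginals.

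Consider the following inefficient test on $(\mathbf x,h)$. It draws $z$ from the posterior $\pi(\cdot|\mathbf x)$ and accepts if $h\in\{0,1\}^n$ and $\mathsf{SD}(\mathcal D(z),\mathcal D(h))\le1/\epsilon$. On $(\mathsf{puzz},\mathcal A(\mathsf{puzz}))$, its acceptance probability is exactly the success probability of $\mathcal A$ as a learner. This is at most $1-1/\delta$ for large $n$.

On $(\mathsf{puzz},\mathsf{ans})$, the probability that the answer is $h$ and the test draws $z$ is
$$\sum_{\mathbf x}\frac{\pi(\mathbf x,h)\pi(\mathbf x,z)}{\pi(\mathbf x)}\le\sum_{\mathbf x}\sqrt{\pi(\mathbf x,h)\pi(\mathbf x,z)}=\sqrt{\pi(h)\pi(z)}\,\rho^t,$$
where $\rho=\sum_x\sqrt{\Pr[\mathcal D(h)=x]\Pr[\mathcal D(z)=x]}$. The inequality holds because $\pi(\mathbf x)$ is at least each factor in the numerator.

Cauchy–Schwarz gives $2\,\mathsf{SD}(\mathcal D(z),\mathcal D(h))\le\sqrt{(2-2\rho)(2+2\rho)}$. Every rejected pair therefore has $\rho^t\le(1-\epsilon^{-2})^{t/2}\le e^{-n}$. So the test rejects with probability at most
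$$e^{-n}\Big(\sum_z\sqrt{\pi(z)}\Big)^2\le(2/e)^n.$$
Thus $\Delta(\mathcal A)\ge1/\delta-(2/e)^n\ge1/(2\delta)$ for all sufficiently large $n$. ∎

***Proof of Lemma 3.4.*** Let $\mathsf{Samp}$ be a distributional OWPuzz with polynomial $p$. Pad its answers so that their length $\lambda$ is a power of two. Define a QPT-samplable source $P$ by drawing $(\mathsf{puzz},\mathsf{ans})\leftarrow\mathsf{Samp}$ and $i\leftarrow[\lambda]$, and setting
$$X=(\mathsf{puzz},i,\mathsf{ans}_{<i}),\qquad B=\mathsf{ans}_i.$$
By the chain rule, $H(\mathsf{ans}|\mathsf{puzz})=\lambda H(P)$. From here on, the first component of every source has the same length as that of $P$.

Use the encoding of Section 2.2 with $K=28\lambda p^2$, and put
$$\gamma=\frac7K=\frac1{4\lambda p^2}.$$
Fix an integer $m^*$ with
$$NH(P)+3d\le m^*\le NH(P)+4d.$$
We obtain it by rounding an approximation to the midpoint, so an unbounded algorithm can compute it from $n$. Since $4d\le N$, we have $m^*\in[2N]$.

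By Lemma 2.1, an encoding at level $m^*$ determines its message except with probability $\nu$. The next claim says that the message is nevertheless hard to find. We prove it after giving the two constructions.

**Claim 3.5.** *For every QPT $\mathcal A$ and every polynomial $t$,*
$$\Pr_{u\leftarrow\{0,1\}^k}\big[\mathcal A\big(\mathsf{Enc}^P_{m^*}(u)^{\otimes t}\big)=u\big]\le\mathsf{negl}(n).$$

**The OWPuzz.** For each $m\in[2N]$, independently draw $u_m\leftarrow\{0,1\}^k$ and $e_m\leftarrow\mathsf{Enc}^P_m(u_m)$. The puzzle is $(e_m)_m$ and the answer is $(u_m)_m$. The verifier accepts a list of messages $(u'_m)_m$ if $u'_{m^*}=\mathsf{Dec}^P(e_{m^*})$. The correctness error is at most $\nu$.

Suppose a QPT solver is accepted with probability $s$. Given one encoding of a random $u$ at level $m^*$, we can read the level from it, generate the other components ourselves, and run the solver. Its output $u'_{m^*}$ equals $u$ with probability at least $s-\nu$. By Claim 3.5, $s$ is negligible.

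**The learning problem.** Let $\mathcal S$ be uniform on $\{0,1\}^n$. Parse $z=(v,u)$ with $u\in\{0,1\}^k$, read $v$ as an integer, and give $z$ the level $m=1+(v\bmod2N)$. Set $\mathcal D(z)=\mathsf{Enc}^P_m(u)$. For large $n$, the level equals $m^*$ with probability at least $1/(4N)$. Condition on this event, under which $u$ is still uniform.

If a hypothesis $h$ has another level, then $\mathcal D(h)$ and $\mathcal D(z)$ have disjoint supports. If it has level $m^*$ and another message, then $\mathsf{Dec}^P$ shows that their distance is at least $1-2\nu>1/2$. So any $h$ within distance $1/2$ has $u$ as its last $k$ bits. By Claim 3.5, a QPT learner finds such an $h$ with negligible probability.

Overall, the learner fails with probability at least $1/(8N)$ for large $n$. Definition 3.1 holds with $\epsilon=2$ and any polynomial $\delta\ge8N$.

It remains to prove Claim 3.5.

***Proof of Claim 3.5.*** Suppose that some $\mathcal A$ and $t$ succeed with probability at least $1/a$, for a polynomial $a$ and all $n$ in an infinite set $\Lambda$. We use two further claims.

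**Claim 3.6.** *There are a polynomially bounded $R$ and a QPT algorithm $\mathsf{Est}$, mapping lists of $R$ pairs to multiples of $1/N$ in $[0,2]$, with the following property. Let $F(Q)=\mathbb E[\mathsf{Est}(Q^{\otimes R})]$. For all sufficiently large $n\in\Lambda$,*
$$H(Q)-H(P)\le F(Q)-F(P)+\gamma\qquad\text{for every source }Q.\tag{2}$$

**Claim 3.7.** *There is a QPT algorithm $\mathcal B$ such that $\Delta(\mathcal B)\le\sqrt{\lambda\gamma}+\mathsf{negl}(n)$ for every $n$ at which (2) holds.*

Since $\sqrt{\lambda\gamma}=1/(2p)$, these claims give $\Delta(\mathcal B)<1/p$ for infinitely many $n$. This contradicts the choice of $\mathsf{Samp}$. ∎

***Proof of Claim 3.6.*** A *trial at level $m$* draws a fresh uniform message $u$ and uses $tN$ unused input pairs to form $t$ encodings of $u$ at level $m$. It succeeds if $\mathcal A$, given these encodings, outputs $u$. Let $R=2N\cdot na\cdot tN$.

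$\mathsf{Est}$:

1. Run $na$ trials at each level $m\in[2N]$.
2. Output $m/N$ for the smallest level $m$ with a successful trial. Output $2$ if there is none.

Let the input be $Q^{\otimes R}$. By item 2 of Lemma 2.1, a trial at a level $m\le NH(Q)-2d$ succeeds with probability at most $2^{-k}+t\nu$. So the output is at least $H(Q)-2/K$, except with probability at most $\beta=2Nna(2^{-k}+t\nu)$. The output is nonnegative and $H(Q)\le1$, so
$$F(Q)\ge H(Q)-2/K-\beta.$$

On input $P^{\otimes R}$ with $n\in\Lambda$, the probability that all trials at level $m^*$ fail is at most $(1-1/a)^{na}\le e^{-n}$. Hence
$$F(P)\le m^*/N+2e^{-n}\le H(P)+4/K+2e^{-n}.$$
The quantity $\beta+2e^{-n}$ is negligible and does not depend on $Q$. Once it is at most $1/K$, the two bounds give (2). ∎

***Proof of Claim 3.7.*** We first build a predictor for $B$ given $X$. Set
$$\eta=\frac{\gamma}{4R^2},\qquad J=\frac2{\eta\gamma},\qquad\sigma(w)=\frac{2^w}{1+2^w}.$$
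A *context* $c$ is a list of $R$ pairs with one position left blank. We write $c[x,b]$ for the list with $(x,b)$ in that position. Contexts $c_1,c_2,\dots$ define randomized scores by $w_0(x)=0$ and
$$w_j(x)=(1-\eta)\,w_{j-1}(x)+\eta\,g_j(x),\qquad g_j(x)=R\big(\mathsf{Est}(c_j[x,0])-\mathsf{Est}(c_j[x,1])\big).\tag{3}$$
Every evaluation runs $\mathsf{Est}$ afresh. Both $g_j$ and $w_j$ always lie in $[-2R,2R]$.

For fixed $c_1,\dots,c_j$, let $Q_j$ be the following source. Draw $X$ as in $P$, evaluate $W=w_j(X)$, and output $(X,B')$, where $B'=1$ with probability $\sigma(W)$.

$\mathsf{Pred}(x)$:

1. For $j=0,\dots,J-1$, draw $r\leftarrow[R]$ and form $c_{j+1}$ with its blank at position $r$. Fill the earlier positions from $Q_j$ and the later positions from $P$, all independently.
2. Output $1$ with probability $\sigma(w_J(x))$, and output $0$ otherwise.

Contexts are stored classical data, so evaluating $w_j$ takes $2j$ runs of $\mathsf{Est}$. Thus $\mathsf{Pred}$ takes $O(RJ^2)$ runs in total, and its scores are rationals of polynomial bit length. For now we treat the choice of $r$ and the biased coins as exact.

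**One step.** Let $\ell(w,b)=\log(1+2^w)-bw$. This is the log loss: a coin of bias $\sigma(w)$ equals $b$ with probability $2^{-\ell(w,b)}$. Direct calculation gives
$$\partial_w\ell=\sigma(w)-b,\qquad0\le\partial_w^2\ell\le1/4,\tag{4}$$
$$\ell(w,b)-w\,(\sigma(w)-b)=h_2(\sigma(w)).\tag{5}$$
For $w,g\in[-2R,2R]$, Taylor's theorem with (4), followed by (5), gives
$$\begin{aligned}\ell((1-\eta)w+\eta g,\,b)&\le\ell(w,b)+\eta(g-w)(\sigma(w)-b)+2\eta^2R^2\\&=(1-\eta)\,\ell(w,b)+\eta\Big[h_2(\sigma(w))-g\,(b-\sigma(w))+\frac\gamma2\Big].\end{aligned}\tag{6}$$

Fix $c_1,\dots,c_j$, and hence $Q_j$. Draw $c_{j+1}$ as in $\mathsf{Pred}$ and, independently, $(X,B)\leftarrow P$. Let $W=w_j(X)$ and $G=g_{j+1}(X)$, and let $B'$ be a fresh coin of bias $\sigma(W)$. Then $(X,B')$ has distribution $Q_j$. We compute the expectation of the bracket in (6) at $(w,g,b)=(W,G,B)$.

First, since conditioning does not increase entropy,
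$$\mathbb E\,h_2(\sigma(W))=H(B'|X,W)\le H(Q_j).\tag{7}$$

Second, let $\tau(x,b)=\mathbb E[\mathsf{Est}(c_{j+1}[x,b])]$, averaged over $c_{j+1}$ and the run of $\mathsf{Est}$. Given $X$, the variable $G$ is independent of $(B,W,B')$ and has mean $R(\tau(X,0)-\tau(X,1))$. For any bits $b,b'$ we have $(\tau(x,0)-\tau(x,1))(b-b')=\tau(x,b')-\tau(x,b)$. Therefore
$$\mathbb E[G(B-\sigma(W))]=\mathbb E[G(B-B')]=R\,\mathbb E[\tau(X,B')-\tau(X,B)].$$
Let $F_r$ be the mean of $\mathsf{Est}$ on $Q_j^{\otimes r}\otimes P^{\otimes(R-r)}$. When the blank is at position $r$, filling it with $(X,B')$ gives mean $F_r$, and filling it with $(X,B)$ gives mean $F_{r-1}$. Since $r$ is uniform,
$$\mathbb E[G(B-\sigma(W))]=\sum_{r=1}^R(F_r-F_{r-1})=F(Q_j)-F(P).\tag{8}$$

By (7), (8) and (2), the bracket in (6) has expectation at most $H(P)+3\gamma/2$. This holds for every choice of $c_1,\dots,c_j$.

**All steps.** Let $L_j=\mathbb E\,\ell(w_j(X),B)$, now averaged over the contexts as well. We have shown that
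$$L_{j+1}\le(1-\eta)L_j+\eta\,\big(H(P)+3\gamma/2\big).$$
Since $L_0=1$ and $(1-\eta)^J\le e^{-2/\gamma}\le\gamma/2$, it follows that $L_J\le H(P)+2\gamma$.

Let $q(b|x)=\Pr[\mathsf{Pred}(x)=b]=\mathbb E\,2^{-\ell(w_J(x),b)}$. Jensen's inequality gives
$$\mathbb E_{(X,B)\leftarrow P}[-\log q(B|X)]\le L_J\le H(P)+2\gamma.\tag{9}$$

**The sampler.** On input $\mathsf{puzz}$, the algorithm $\mathcal B$ sets $\mathsf{ans}'_i\leftarrow\mathsf{Pred}(\mathsf{puzz},i,\mathsf{ans}'_{<i})$ for $i=1,\dots,\lambda$, using independent runs. It outputs $\mathsf{ans}'$. The probability that it outputs a given string $\mathsf{ans}$ is $\prod_iq(\mathsf{ans}_i|\mathsf{puzz},i,\mathsf{ans}_{<i})$. By (9) and $H(\mathsf{ans}|\mathsf{puzz})=\lambda H(P)$,
$$D_{\mathrm{KL}}\big((\mathsf{puzz},\mathsf{ans})\,\|\,(\mathsf{puzz},\mathcal B(\mathsf{puzz}))\big)=\lambda\,\mathbb E[-\log q(B|X)]-H(\mathsf{ans}|\mathsf{puzz})\le2\lambda\gamma.$$
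Pinsker's inequality gives $\Delta(\mathcal B)\le\sqrt{\lambda\gamma}$.

Finally, $\mathcal B$ uses polynomially many choices of $r$ and biased coins. Implementing each with fair coins to within error $2^{-n}$ makes $\mathcal B$ a QPT algorithm and changes $\Delta(\mathcal B)$ negligibly. ∎

This finishes the proof of Lemma 3.4, and hence of Theorem 3.2. ∎

### 3.2 Classical Case

The proof only runs samplers and adversaries on classical inputs and reads their classical outputs. Theorem 3.2 therefore also holds with probabilistic polynomial time in place of QPT throughout. Classical OWPuzzs exist exactly when OWFs do [KT24], so this also recovers the equivalence in [HHM25] between OWFs and the average-case hardness of proper classical distribution learning.
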